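# A SHORT PROOF OF HALL'S ERROR EXPANSIONS FOR SERIES ESTIMATORS OF A DENSITY ON THE POSITIVE HALF LINE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall (1980) expanded the mean integrated square error of the even and odd Hermite series estimators of a density on $(0,\infty)$. He assumed a finite fifth moment, one to three bounded derivatives and a weighted integrability condition. We prove these expansions under the same assumptions, using no asymptotic formula for the Hermite functions except Wallis' formula for their values at the origin. The variance comes from two telescoping sums, and the bias from integration by parts and Bessel's inequality. We also give short proofs of Hall's bound on compact subintervals and of his expansion for Laguerre series, the latter for every bounded, locally absolutely continuous density with $\int_0^\infty x(f^2+f'^2)\,dx<\infty$.

*Key words:* Bessel's inequality, density estimate, Hermite series, Laguerre series, mean integrated square error.

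## 1. Introduction and summary

A density on the positive half line can be expanded in the even Hermite functions, in the odd ones, or in Laguerre functions. Each expansion, cut off after $m+1$ terms, gives an estimator based on $n$ observations. Hall [6] compared their mean integrated square errors. His main result, Theorem 1 below, shows under smoothness and tail conditions that both Hermite estimators have integrated variance asymptotic to $2m^{1/2}/(\pi n)$. It also expresses the leading term of their bias through the behaviour of the density at the origin.

Hall's proof treats the Hermite functions one at a time. It takes from the literature an oscillatory approximation to the $k$th function, with a remainder bound valid on the whole line, and combines it with the Riemann–Lebesgue lemma. In Section 2 we show that neither tool is needed. For the variance we sum first. The sum of squares that occurs telescopes, and the result holds for every distribution on $(0,\infty)$. For the bias we observe that Hall's hypotheses make $(x-d/dx)^rf$ square integrable, where $r$ is the number of derivatives assumed. Bessel's inequality then disposes of everything except one boundary term. The same identities give Hall's second theorem, on compact subintervals, without his lemma on trigonometric sums. In Section 3 we obtain his third theorem, on Laguerre series, under weaker conditions. Only that section uses a Tauberian theorem.

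Several ingredients have earlier sources. The integration by parts with boundary terms is Hall's. Square integrability of $(x-d/dx)^rf$ was used on the whole line by Schwartz [8] and Walter [10]. The first identity in (2.7) is familiar in random matrix theory (see Haagerup and Thorbjørnsen [5], formula (5.10)), and the second is a case of the Christoffel–Darboux formula. The argument for (2.6) is in the spirit of Sonin's method (see Szegő [9], Chapter VII). Upper bounds of order $m^{1/2}/n$ for the variance appear in Belomestny, Comte and Genon-Catalot [1] and Comte and Genon-Catalot [2], and a uniform bound of order $m^{1/2}$ for the sum of squared Hermite functions appears in Comte and Lacour [3]. Liebscher [7] studied Hermite estimators of discontinuous densities. The passage from a heat kernel to a spectral sum by Karamata's theorem, used in Section 3, is classical in spectral theory. Our contribution is to obtain Hall's exact constants, under his hypotheses, by these simple means. We know of no earlier proof of his expansions other than his own.

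## 2. Estimation by Hermite series

Let $X_1,\dots,X_n$ be independent with density $f$ on $(0,\infty)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,\infty)$. Values of $f$ and its derivatives at $0$ are limits from the right. The letter $C$ denotes a constant, not always the same, that does not depend on $x$, $n$, $m$ or other indices.

Let $h_k(x)=(\pi^{1/2}2^kk!)^{-1/2}H_k(x)e^{-x^2/2}$ be the Hermite functions, with $h_{-1}=0$. We need three standard facts about them ([9], Chapter V). First, for $\varepsilon=0$ and for $\varepsilon=1$ the functions $\sqrt2\,h_{2j+\varepsilon}$, $j\ge0$, form an orthonormal basis of $L^2(0,\infty)$. Second,

$$xh_k+h_k'=\sqrt{2k}\,h_{k-1},\qquad xh_k-h_k'=\sqrt{2k+2}\,h_{k+1}. \tag{2.1}$$

Third, by the explicit values at the origin and Wallis' formula,

$$h_{2j+1}(0)=0,\qquad h_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}{j}\sim\pi^{-1}j^{-1/2}. \tag{2.2}$$

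Put $a_k=\langle f,h_k\rangle$ and $\hat a_k=n^{-1}\sum_{i=1}^n h_k(X_i)$. The even and odd estimators are

$$\hat f_{n1}=2\sum_{j=0}^m\hat a_{2j}h_{2j},\qquad \hat f_{n2}=2\sum_{j=0}^m\hat a_{2j+1}h_{2j+1}.$$

(The factor 2 is missing where these estimators are displayed in [6]. It is present in the expansions and calculations there, and without it one would be estimating $f/2$.)

**THEOREM 1** (Hall). *Let $\mathrm E(X_1^5)<\infty$. The following expansions hold as $m,n\to\infty$.*

(i) *If $f$ has a bounded derivative and $\int_0^\infty x^{5/2}|f'|\,dx<\infty$, then*

$$\mathrm E\|\hat f_{n2}-f\|^2=\frac{2m^{1/2}}{\pi n}+\frac{f(0)^2}{\pi}\,m^{-1/2}+o(n^{-1}m^{1/2}+m^{-1/2}).$$

(ii) *If $f$ has two bounded derivatives and $\int_0^\infty x^{5/2}|f''-2xf'|\,dx<\infty$, then*

$$\mathrm E\|\hat f_{n1}-f\|^2=\frac{2m^{1/2}}{\pi n}+\frac{f'(0)^2}{12\pi}\,m^{-3/2}+o(n^{-1}m^{1/2}+m^{-3/2}).$$

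(iii) *If $f$ has three bounded derivatives, $f(0)=0$ and*

$$\int_0^\infty x^{5/2}\,|f'''-3xf''+3(x^2-1)f'+x(3-x^2)f|\,dx<\infty, \tag{2.3}$$

*then*

$$\mathrm E\|\hat f_{n2}-f\|^2=\frac{2m^{1/2}}{\pi n}+\frac{f''(0)^2}{80\pi}\,m^{-5/2}+o(n^{-1}m^{1/2}+m^{-5/2}).$$

We label the three cases by the number $r=1,2,3$ of derivatives and prove them together. The moment and integral conditions will serve only to show that $(x-d/dx)^rf\in L^2(0,\infty)$.

Away from the origin the even estimator satisfies a better bound, which is $O(n^{-4/5})$ when $m$ is of order $n^{2/5}$.

**THEOREM 2** (Hall). *Let $\mathrm E(X_1^5)<\infty$, let $f$ have three bounded derivatives, and assume (2.3). Then for $0<a<b<\infty$,*

$$\int_a^b\mathrm E[\hat f_{n1}(x)-f(x)]^2dx=O(n^{-1}m^{1/2}+m^{-2}).$$

**PROOF OF THEOREM 1.** Take $\varepsilon=0$ for $\hat f=\hat f_{n1}$ and $\varepsilon=1$ for $\hat f=\hat f_{n2}$, and set $Q_m=2\sum_{j=0}^mh_{2j+\varepsilon}^2$. We check below that $f$ is bounded, so that $f\in L^2$. Parseval's equality gives

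$$\mathrm E\|\hat f-f\|^2=\frac1n\Big\{\mathrm E\,Q_m(X_1)-2\sum_{j\le m}a_{2j+\varepsilon}^2\Big\}+2\sum_{j>m}a_{2j+\varepsilon}^2. \tag{2.4}$$

The sum inside the braces contributes at most $\|f\|^2$. The variance term is therefore settled by the following lemma.

**LEMMA 1.** *For any random variable $X>0$, we have $\mathrm E\,Q_m(X)\sim2m^{1/2}/\pi$.*

PROOF. Put $p_k=\sqrt{2k}\,h_{k-1}h_k$, so that $p_0=0$. Multiply the relations (2.1) by $h_k$, and then subtract and add:

$$(h_k^2)'=p_k-p_{k+1},\qquad 2xh_k^2=p_k+p_{k+1}. \tag{2.5}$$

For $k\ge1$ the function $S=h_{k-1}^2+h_k^2$ thus satisfies

$$S'=p_{k-1}-p_{k+1}=2x(h_{k-1}^2-h_k^2)\le2xS\qquad(x\ge0).$$

Hence $S(x)\le S(0)e^{x^2}$, and by (2.2),

$$h_{k-1}(x)^2+h_k(x)^2\le Ck^{-1/2}e^{x^2},\qquad |p_k(x)|\le Ce^{x^2}. \tag{2.6}$$

Let $N=2m+2$ and $K=\sum_{k<N}h_k^2$. Sum the first identity in (2.5) over $k<N$, and sum the second with alternating signs. Both sums telescope:

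$$K'=-p_N,\qquad 2x\sum_{k<N}(-1)^kh_k^2=-p_N. \tag{2.7}$$

Since $Q_m=K+(-1)^\varepsilon\sum_{k<N}(-1)^kh_k^2$, we obtain

$$Q_m(x)=K(0)-\int_0^xp_N(t)\,dt-(-1)^\varepsilon\frac{p_N(x)}{2x}.$$

For fixed $x>0$ the last two terms are bounded in $m$, by (2.6), while $K(0)\sim2m^{1/2}/\pi$ by (2.2). So $m^{-1/2}Q_m(x)\to2/\pi$. Moreover, by the Cauchy–Schwarz inequality and $\|h_k\|^2=1/2$,

$$0\le Q_m(x)\le2K(x)=2\int_x^\infty p_N(t)\,dt\le\sqrt{2N}.$$

The lemma follows by bounded convergence. ∎

We turn to the bias. Let $Tg=xg-g'$. Then

$$Tf=xf-f',\qquad T^2f=f''-2xf'+(x^2-1)f,$$

and $-T^3f$ is the expression between the bars in (2.3).

We first show that $T^rf\in L^2$. With $L=\sup|f'|$ we have $f(x+t)\ge f(x)-Lt$ for $t>0$, so

$$f(x)^2/(2L)\le \mathrm P(X_1>x)\le\min\{1,\ x^{-5}\mathrm E(X_1^5)\}.$$

Thus $f$ and $x^{5/2}f$ are bounded, and $|T^rf|\le C(1+x^2)$. In each of the three cases the hypotheses also give $\int_0^\infty x^{5/2}|T^rf|\,dx<\infty$. Therefore

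$$\|T^rf\|^2\le C+C\int_1^\infty x^2|T^rf|\,dx<\infty .$$

Next, the first relation in (2.1), with $k+1$ in place of $k$, and an integration by parts give

$$\sqrt{2k+2}\,\langle g,h_k\rangle=-g(0)h_{k+1}(0)+\langle Tg,h_{k+1}\rangle \tag{2.8}$$

whenever $g$ and $g'$ are bounded by a polynomial. Start from $g=f$ and $k=2j+\varepsilon$, and apply (2.8) $r$ times. In all three cases $k+r$ is even. Every boundary term but the last vanishes, because $h_i(0)=0$ for odd $i$ and because $f(0)=0$ when $r=3$. Hence

$$a_k=w_k\big\{(-1)^rf^{(r-1)}(0)\,h_{k+r}(0)+\langle T^rf,h_{k+r}\rangle\big\},$$

where $w_k=\prod_{i=1}^r(2k+2i)^{-1/2}\sim(4j)^{-r/2}$. By (2.2),

$$2\sum_{j>m}w_k^2h_{k+r}(0)^2\sim\frac{2}{4^r\pi}\sum_{j>m}j^{-r-1/2}\sim\frac{m^{1/2-r}}{4^{r-1}(2r-1)\pi}.$$

By Bessel's inequality the remaining part is of smaller order:

$$2\sum_{j>m}w_k^2\langle T^rf,h_{k+r}\rangle^2\le Cm^{-r}\|T^rf\|^2 .$$

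The triangle inequality in $\ell^2$ now yields

$$2\sum_{j>m}a_{2j+\varepsilon}^2=\frac{f^{(r-1)}(0)^2}{4^{r-1}(2r-1)\pi}\,m^{1/2-r}+o(m^{1/2-r}).$$

The denominator equals $\pi$, $12\pi$ and $80\pi$ for $r=1,2,3$. Substituting this and Lemma 1 into (2.4) proves Theorem 1. ∎

**PROOF OF THEOREM 2.** The variance contributes $O(m^{1/2}/n)$ by Lemma 1. It remains to show that $f-\mathrm E\hat f_{n1}=2\sum_{j>m}a_{2j}h_{2j}$ has norm $O(m^{-1})$ in $L^2(a,b)$.

Adding the relations (2.1) gives $2xh_k=\sqrt{2k}\,h_{k-1}+\sqrt{2k+2}\,h_{k+1}$. In particular $\sqrt{4j+4}\,h_{2j+2}(0)=-\sqrt{4j+2}\,h_{2j}(0)$. Our proof that $T^3f\in L^2$ did not use $f(0)=0$. Three applications of (2.8), in which only the second boundary term survives, therefore give

$$a_{2j}=-\frac{f'(0)h_{2j}(0)}{4(j+1)}+\rho_j,\qquad|\rho_j|\le(4j)^{-3/2}|\langle T^3f,h_{2j+3}\rangle|\quad(j\ge1).$$

By Bessel's inequality, $\sum_{m<j\le M}\rho_jh_{2j}$ has norm $O(m^{-3/2})$, uniformly in $M$.

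For the other part put $q_j(x)=\sqrt{4j+2}\,h_{2j}(0)h_{2j+1}(x)$. The two recurrences above show that $2xh_{2j}(0)h_{2j}(x)=q_j(x)-q_{j-1}(x)$. By (2.6), $|q_j|\le C$ on $[a,b]$. Summation by parts gives, for $a\le x\le b$ and all $M>m$,

$$\Big|\sum_{m<j\le M}\frac{h_{2j}(0)h_{2j}(x)}{j+1}\Big|=\frac1{2x}\Big|\sum_{m<j\le M}\frac{q_j(x)-q_{j-1}(x)}{j+1}\Big|\le\frac Cm .$$

Letting $M\to\infty$ completes the proof. ∎

## 3. Estimation by Laguerre series

For $\alpha>-1$ the functions

$$l_k^{(\alpha)}(x)=[k!/\Gamma(k+\alpha+1)]^{1/2}x^{\alpha/2}e^{-x/2}L_k^{(\alpha)}(x),\qquad k\ge0,$$

form an orthonormal basis of $L^2(0,\infty)$. The corresponding estimator is

$$\hat f_{n\alpha}=\sum_{k=0}^m\Big\{n^{-1}\sum_{i=1}^nl_k^{(\alpha)}(X_i)\Big\}\,l_k^{(\alpha)}.$$

**THEOREM 3.** *Let $\alpha>-1$. Suppose that $f$ is bounded and locally absolutely continuous on $(0,\infty)$, and that*

$$\int_0^\infty x(f^2+f'^2)\,dx<\infty. \tag{3.1}$$

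*Then, as $m,n\to\infty$,*

$$\mathrm E\|\hat f_{n\alpha}-f\|^2=\frac{m^{1/2}}{\pi n}\int_0^\infty x^{-1/2}f(x)\,dx+O(m^{-1})+o(n^{-1}m^{1/2}).$$

This contains Theorem 3 of [6]. The hypotheses there involve a function printed as $g_\alpha=xf+2f'-\alpha f$, although the integration by parts in its proof produces $xf+2xf'-\alpha f$. On either reading they include or imply the following: $f$ is differentiable and of bounded variation, $|g_\alpha|\le C(1+x^{1/4})$, $\mathrm E(X_1^3)<\infty$ and $\int_1^\infty x^2|g_\alpha|\,dx<\infty$.

It follows that $f$ is bounded, $f'$ is integrable, $xf'$ is bounded on $(0,1)$, and $|f'|\le C(|g_\alpha|+xf)\le Cx$ on $(1,\infty)$. So $f$ is locally Lipschitz, $\int_0^\infty xf^2\,dx\le C\,\mathrm E(X_1)$, and

$$\int_0^\infty xf'^2\,dx\le C\int_0^1|f'|\,dx+C\int_1^\infty x^2(|g_\alpha|+xf)\,dx<\infty .$$

Thus (3.1) holds.

**PROOF OF THEOREM 3.** By Parseval's equality, as in (2.4), it suffices to prove two lemmas. The first concerns the bias.

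**LEMMA 2.** *Under the conditions of Theorem 3, $\sum_{k>m}\langle f,l_k^{(\alpha)}\rangle^2=O(m^{-1})$.*

PROOF. For $\beta>-1$ and $k\ge1$, Rodrigues' formula gives $(x^{\beta+1}e^{-x}L_{k-1}^{(\beta+1)})'=kx^\beta e^{-x}L_k^{(\beta)}$. Integrating by parts, we get

$$\langle\psi,l_k^{(\beta)}\rangle=-k^{-1/2}\langle A_\beta\psi,l_{k-1}^{(\beta+1)}\rangle,\qquad A_\beta\psi=x^{1/2}\Big(\psi'+\frac\psi2-\frac{\beta\psi}{2x}\Big), \tag{3.2}$$

for bounded, locally absolutely continuous $\psi$ with $A_\beta\psi\in L^2$. The boundary term is a multiple of $x^{1/2}\psi\, l_{k-1}^{(\beta+1)}$, which vanishes at both ends.

Let $\phi(x)=f(x)\min(mx,1)$, and put

$$u=x^{1/2}(\phi'+\phi/2),\qquad v=A_{\alpha+1}(x^{-1/2}\phi)=\phi'+\frac\phi2-\frac{(\alpha+2)\phi}{2x}.$$

Almost everywhere we have

$$|\phi'|\le\min\{1,(mx)^{1/2}\}\,|f'|+Cm\,\mathbf 1_{\{x<1/m\}},\qquad \phi/x\le C\min(m,1/x).$$

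With (3.1) these bounds give

$$\|f-\phi\|^2\le C/m,\qquad\|u\|^2\le C,\qquad\|v\|^2\le Cm .$$

Now $A_\alpha\phi=u-\frac\alpha2x^{-1/2}\phi$, and $x^{-1/2}\phi$ is bounded and square integrable. Applying (3.2) to $\phi$ and then to $x^{-1/2}\phi$, we find for $k\ge2$ that

$$\langle\phi,l_k^{(\alpha)}\rangle=-k^{-1/2}\langle u,l_{k-1}^{(\alpha+1)}\rangle-\frac\alpha2[k(k-1)]^{-1/2}\langle v,l_{k-2}^{(\alpha+2)}\rangle .$$

By Bessel's inequality,

$$\sum_{k>m}\langle f,l_k^{(\alpha)}\rangle^2\le2\|f-\phi\|^2+4m^{-1}\|u\|^2+\alpha^2m^{-2}\|v\|^2=O(m^{-1}).\qquad∎$$

**LEMMA 3.** *If $\alpha>-1$ and $f$ is bounded, then $\sum_{k\le m}\mathrm E\,l_k^{(\alpha)}(X_1)^2\sim\pi^{-1}m^{1/2}\,\mathrm E(X_1^{-1/2})$.*

PROOF. The Hille–Hardy formula ([9], (5.1.15)), taken on the diagonal, states that for $0<w<1$,

$$\sum_{k=0}^\infty w^kl_k^{(\alpha)}(x)^2=\frac{w^{-\alpha/2}}{1-w}\exp\Big(-x\,\frac{1+w}{1-w}\Big)I_\alpha(\lambda x),\qquad\lambda=\frac{2w^{1/2}}{1-w}.$$

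Here $I_\alpha$ is the modified Bessel function. The function $B(z)=(2\pi z)^{1/2}e^{-z}I_\alpha(z)$ is continuous, tends to $1$ as $z\to\infty$, and is $O(z^{\alpha+1/2})$ as $z\to0$. With $\delta=(1-w^{1/2})/(1+w^{1/2})$ we have

$$(1-w)^{1/2}\sum_{k=0}^\infty w^k\,\mathrm E\,l_k^{(\alpha)}(X_1)^2=\frac{w^{-\alpha/2-1/4}}{(4\pi)^{1/2}}\int_0^\infty x^{-1/2}f(x)e^{-\delta x}B(\lambda x)\,dx .$$

Let $w\uparrow1$, so that $\lambda\to\infty$ and $\delta\to0$. The range $x<1/\lambda$ contributes at most $C\lambda^{-1/2}\int_0^1z^\alpha dz$, which tends to $0$. On the remaining range $B(\lambda x)$ is uniformly bounded. By dominated convergence the right side tends to $(4\pi)^{-1/2}\mathrm E(X_1^{-1/2})$, which is finite and positive.

Karamata's theorem ([4], Section XIII.5, Theorem 5) states that if $c_k\ge0$, $0<c<\infty$ and $\sum c_kw^k\sim c(1-w)^{-1/2}$ as $w\uparrow1$, then $\sum_{k\le m}c_k\sim cm^{1/2}/\Gamma(3/2)$. Since $(4\pi)^{1/2}\Gamma(3/2)=\pi$, this proves Lemma 3, and with it Theorem 3. ∎

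## REFERENCES

[1] Belomestny, D., Comte, F. and Genon-Catalot, V. (2019). Sobolev-Hermite versus Sobolev nonparametric density estimation on $\mathbb R$, *Ann. Inst. Statist. Math.*, **71**, 29–62.

[2] Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems, *J. Korean Statist. Soc.*, **47**, 273–296.

[3] Comte, F. and Lacour, C. (2021). Non compact estimation of the conditional density from direct or noisy data, preprint hal-03276251.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

[5] Haagerup, U. and Thorbjørnsen, S. (2010). Asymptotic expansions for the Gaussian Unitary Ensemble, arXiv:1004.3479.

[6] Hall, P. (1980). Estimating a density on the positive half line by the method of orthogonal series, *Ann. Inst. Statist. Math.*, **32**, Part A, 351–362.

[7] Liebscher, E. (1990). Hermite series estimators for probability densities, *Metrika*, **37**, 321–343.

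[8] Schwartz, S. C. (1967). Estimation of probability density by an orthogonal series, *Ann. Math. Statist.*, **38**, 1261–1265.

[9] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc. Colloq. Publ., **23**, Providence.

[10] Walter, G. G. (1977). Properties of Hermite series estimation of probability density, *Ann. Statist.*, **5**, 1258–1264.
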